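# Counting the Loops Lost by Reeb Graph Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

The skeletonization algorithm of Ge, Safa, Belkin and Wang summarizes data sampled from a hidden metric graph by the Reeb graph of a geodesic distance function. It is known to keep every loop when all arcs of the hidden graph are long compared with the approximation error. In this paper, we ask how many loops it can lose when only the *loops* are long. Suppose that the hidden graph has girth $g$, and that the complex built from the data has the correct first homology and approximates the metric at scale $w$. We show that if the skeleton keeps $m$ loops and loses $\ell\ge1$, then
$$g/w=O\big((1+m/\ell)\log(2+\min\{m,\ell\})\big).$$
For all large $m$ and all $\ell$ this is optimal up to a constant factor, even for noise-free samples and the best choice of base point. The behavior changes when $g/w$ is of order $\log m$. Above this threshold, the output certifies that most loops were found. Below it, a graph with arbitrarily many long loops can have a skeleton with a bounded number of loops from every base point. The smallest of our examples also disproves a conjecture of Gasparovic et al. comparing the intrinsic Čech and persistence distortion distances.

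## 1 Introduction

Loops are among the most informative features of graph-like data. They record the blocks of a street map, or the places where trajectories separate and meet again. When such data are replaced by a skeleton graph, one would like to know how many of the hidden loops the skeleton still has.

In this paper, we study this question for the algorithm of Ge, Safa, Belkin and Wang [12]. It builds the Rips complex $K$ of the data at a scale $r$, picks a base point $b$, and returns the Reeb graph $R$ of the geodesic distance to $b$.

**Motivation.** Theorem 3.1 of [12] assumes that $K$ is homotopy equivalent to the hidden graph $G$ with metric error $\varepsilon$. It shows that $R$ keeps all loops if every *arc* of $G$ is longer than $4\varepsilon$. This condition is fragile: two nearby junctions violate it, however large the loops are. The first step of the algorithm needs no such condition. The Rips complex of a good sample recovers the topology of $G$ once the scale is small compared with the *girth*, the length of the shortest loop [5, 15]. It is therefore natural to ask how much of this topology survives the second step when only the girth is large.

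**New work.** Let $G$ have girth $g$. Suppose that $R$ has $m$ independent loops, and that $G$ has $\ell$ more. We assume that $K$ has the first homology of $G$ and approximates it at a *resolution* $w$, defined in Section 2. One can take $w=2\varepsilon$ in the setting of [12], and $w=r$ for a noise-free sample. Logarithms are to base 2. Put
$$F(m,\ell)=\Big(1+\frac m\ell\Big)\log\big(2+\min\{m,\ell\}\big).$$
Our contributions are the following.

(1) We prove that $g\le16\,w\,F(m,\ell)$ whenever $\ell\ge1$. The resulting guarantees can be checked from the output, given $w$ and a lower bound on the girth. If $g>2w(m+1)$, no loop is lost. If $g>16w\log(m+2)$, then $\ell\le m$ and $\ell\le(16wm/g)\log(1+\ell)$. If $G$ is planar, at most a fraction $4w/g$ of its loops is lost.

(2) We show that $F$ is the correct order for all large $m$ and all $\ell$, even if the sample is noise-free and the best base point is used. In particular, for every $\kappa>3$ there are graphs of girth greater than $\kappa r$, with arbitrarily many loops, whose skeleton has at most $2^{O(\kappa)}$ loops from every base point. For noise-free samples and the base point rule of [12], the threshold $2r(m+1)$ is exact. In that setting we also find the sharp constant for $\ell=o(m)$, in terms of the systolic constants of graphs.

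(3) With no assumption on the girth, we bound the lengths of a shortest system of loops by the persistences of the loop-features of a distance function. We also give two graphs at persistence distortion distance zero and positive intrinsic Čech distance, which disproves Conjecture 1 of [11].

We do not determine the constant in the logarithmic threshold. Our examples are presented by distance matrices, as [12] allows, and those with unbounded loss are very large. Section 3.2 shows that, for large $g/w$, unbounded loss cannot occur for a well-separated graph in a fixed dimension.

**Related work.** Later analyses of this construction have mainly concerned the metric. Chazal, Huang and Sun [4, 5] bound the Gromov–Hausdorff error of the Reeb graph in terms of its Betti number and the number of short edges of $G$. Mémoli, Okutan and Wang [18] show that it is an optimal graph approximation up to a factor linear in the Betti number. These papers bound the number of oscillations of a distance function along one simple path by counting merge vertices, and zigzag examples appear in [5, 17]. That count essentially gives the all-or-nothing statement that no loop is lost when $g>2w\beta(G)$. Our Lemma 3.3 extends it from one path to the union of all loops that can be lost. We know of no earlier bounds on the number of lost loops in terms of the girth and the size of the output.

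Gasparovic et al. [11] compare loop-features with a shortest system of loops, using the fact that a short loop has small height. Our inequalities go in the opposite direction. Oudot and Solomon [19] showed that the persistence distortion distance of [7] can vanish on non-isometric graphs.

We use three standard tools: the description of the homology of a Reeb graph by Dey and Wang [8], the girth bounds of Bollobás, Szemerédi and Thomason [2, 3] and of Erdős and Sachs [9], and Margulis's method for constructing graphs of large girth [16].

## 2 Reeb Graphs and Flat Loops

Homology has $\mathbb Z_2$ coefficients. The number of loops of a space means its first Betti number $\beta(\cdot)$. The Reeb graph $R$ of $f:K\to\mathbb R$ is obtained by collapsing each component of each level set to a point. Let $\mathrm{Hor}(f)\subseteq H_1(K)$ be the span of the classes carried by level sets. We use the following result for piecewise-linear (PL) functions on finite complexes. It holds more generally for the level-set-tame functions of [8].

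**Fact 2.1 ([8])** *The quotient map induces a surjection $H_1(K)\to H_1(R)$ with kernel $\mathrm{Hor}(f)$.*

Let $G$ be a finite connected metric graph with $\beta=\beta(G)\ge1$ and girth $g$. A *loop* of $G$ is an embedded circle. Note that a non-backtracking path of length at most $g/2$ is a shortest path.

Fix $p\in G$ and let $\varphi=d_G(p,\cdot)$. The *height* of a loop is the maximum of $\varphi$ on it minus the minimum. For $w>0$, a loop is *$w$-flat* if its height is at most $w$. Let $Z_w=Z_w(G,p)\subseteq H_1(G)$ be the span of the $w$-flat loops. Every closed curve in a band $\varphi^{-1}[t,t+w]$ has its class in $Z_w$.

We say that $(K,f)$ has *resolution $w$* over $(G,p)$ if some isomorphism $H_1(K)\to H_1(G)$ takes $\mathrm{Hor}(f)$ into $Z_w$. The Reeb graph then *keeps* $\beta(R)$ loops and *loses* $\beta-\beta(R)=\dim\mathrm{Hor}(f)$ loops.

**The discrete setting.** Given a finite set $P$ with a distance matrix, the algorithm joins points at distance at most $r$. We assume that this proximity graph is connected, and write $d_K$ for its shortest-path metric. The complex $K$ is its clique complex, and $f$ is the PL extension of $d_K(b,\cdot)$. The *farthest-point rule* of [12] takes $b$ to be a point farthest from an arbitrary point of $P$.

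The clique complex and its 2-skeleton have the same $H_1$ and the same Reeb graph. By Fact 2.1 they have the same $\mathrm{Hor}(f)$, so we use whichever is convenient.

A *clean sample of mesh $\eta$* is the vertex set of a subdivision of $G$ into edges of length at most $\eta$, with the exact distances $d_G$. For clean samples we always require $\eta\le r<g/3$.

**Lemma 2.2** *In each of the following cases, $(K,f)$ has resolution $w$ over $(G,h(b))$.*

*(a) The setting of [12]: $h:K\to G$ is a homotopy equivalence that changes geodesic distances by at most $\varepsilon$, the function $f$ is the geodesic distance to $b$ (assumed tame), and $w=2\varepsilon$.*

*(b) A noisy sample: $K$ and $f$ are built by the algorithm, $h:P\to G$ changes the distances $d_K$ by at most $\varepsilon$, and $r+\varepsilon<g/3$. The extension of $h$ by shortest paths induces an isomorphism on $H_1$, and $w=r+3\varepsilon$.*

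*(c) A clean sample: $h$ is the inclusion of $P$, and $w=r$.*

*Proof.* (a) We have $|f-\varphi\circ h|\le\varepsilon$. Hence $h$ maps $f^{-1}(t)$ into $\varphi^{-1}[t-\varepsilon,t+\varepsilon]$.

(b) Work in the 2-skeleton. For a simplex $\sigma$, let $T(\sigma)$ be the union of the shortest paths between the images of its vertices. Its total length is less than $g$, so it is a tree. Any two of its points are joined within it by a path of length at most $r+\varepsilon$. The extension of $h$ maps each $\sigma$ into $T(\sigma)$.

The homology of $f^{-1}(t)$ is generated by closed polygons $z_1\dots z_n$, where each $z_i$ lies in the 1-skeleton and the segment $z_iz_{i+1}$ lies in a simplex $\sigma_i$. Let $\tau_i$ be the smallest simplex containing $z_i$. It has a vertex with $f\le t$ and a vertex with $f\ge t$. Hence $T(\tau_i)$ contains a point $c_i$ with $|\varphi(c_i)-t|\le\varepsilon$.

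Join $c_i$ to $c_{i+1}$ in $T(\sigma_i)$. Along the resulting closed curve, $|\varphi-t|\le\varepsilon+(r+\varepsilon)/2=w/2$. This curve is homotopic to the image of the polygon: join $h(z_i)$ to $c_i$ in $T(\tau_i)$, and use that each $T(\sigma_i)$ is a tree.

(c) Shortest paths between sample points are edge paths of the subdivision, so $d_K=d_G$ on $P$. The subdivided graph is a subcomplex of $K$, and $h$ is the identity on it. Each edge of $K$ is homotopic, relative to its endpoints, to the corresponding shortest path of $G$, because the sample points on that path form a clique. Thus $H_1(G)\to H_1(K)$ is onto, and $h_*$ is its inverse. Now apply (b) with $\varepsilon=0$. ∎

For clean samples we identify $H_1(K)$ with $H_1(G)$ and take $p=b$, so that $f=\varphi$ on $P$. The next lemma lets us show that a loop really is lost.

**Lemma 2.3** *Consider a clean sample of mesh $\eta$.*

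*(a) Let $Q_1,\dots,Q_n$ be cliques, indexed cyclically, such that each $Q_i\cap Q_{i+1}$ has a vertex with $f<t$ and a vertex with $f>t$. If $\gamma=\gamma_1\cdots\gamma_n$ is a closed edge path and the vertices of $\gamma_i$ lie in $Q_i$, then $[\gamma]\in\mathrm{Hor}(f)$.*

*(b) If $\eta\le r/6$, then $Z_{r/4}\subseteq\mathrm{Hor}(f)\subseteq Z_r$.*

*Proof.* (a) Choose a point $z_i$ at level $t$ in the simplex spanned by $Q_i\cap Q_{i+1}$. This simplex also contains the common endpoint of $\gamma_i$ and $\gamma_{i+1}$. The polygon $z_1\dots z_n$ lies in $f^{-1}(t)$, and it is homotopic to $\gamma$ by convexity of the simplices.

(b) The second inclusion was proved in Lemma 2.2(c). For the first, let $x_1,\dots,x_n$ be the successive sample points on an $(r/4)$-flat loop, and let $a=\min_i\varphi(x_i)$. A loop through $b$ has height at least $g/2$, so $a>0$.

Let $y_i$ be the first sample point with $\varphi<a$ on a shortest path from $x_i$ to $b$. Then $d_G(x_i,y_i)\le r/4+\eta$. Hence $Q_i=\{x_{i-1},x_i,y_{i-1},y_i\}$ has diameter at most $r/2+3\eta\le r$. Apply (a) with $\max_i\varphi(y_i)<t<a$. ∎

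## 3 Theoretical Guarantees

### 3.1 Basic bound

Let $s(j)$ be the supremum of the ratio of girth to total length over finite metric graphs with at least $j$ loops. By deleting edges and gluing components at points, we may restrict to connected graphs with exactly $j$ loops. Clearly $s(1)=1$, and the values for $j\le9$ are known [14]. For an absolute constant $c_0>0$,
$$c_0\,\frac{\log(1+j)}{j}\ \le\ s(j)\ \le\ 4\,\frac{\log(1+j)}{j}.\tag{1}$$
The upper bound is due to Bollobás, Szemerédi and Thomason [2, 3]; see also [1]. The lower bound follows from the existence of cubic graphs of girth at least $k$ on $O(2^k)$ vertices [9].

Intuitively, the loops that can be lost occupy little total length. If there are many of them, one must be short.

**Theorem 3.1** *Suppose that $(K,f)$ has resolution $w$ over $(G,p)$, and that its Reeb graph keeps at most $m$ loops and loses at least $\ell\ge1$. Then*
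$$g\le2w\,(m+j)\,s(j)\qquad\text{for every }1\le j\le\ell .$$
*In particular, $g\le16\,w\,F(m,\ell)$.*

**Corollary 3.2** *Suppose that $(K,f)$ has resolution $w$, and that its Reeb graph keeps $m$ loops and loses $\ell$.*

*(i) If $g>2w(m+1)$, then $\ell=0$.*

*(ii) If $g>16w\log(m+2)$, then $\ell\le m$ and $\ell\le(16wm/g)\log(1+\ell)$.*

For the proofs, subdivide $G$ so that $p$ is a vertex and $\varphi$ is monotone, with unit slope, on every edge. Let $U_w$ be the union of all $w$-flat loops. Then $\beta(U_w)\ge\dim Z_w$.

**Lemma 3.3** *The total length of $U_w$ is at most $2w\beta$.*

*Proof.* Let $\delta(v)$ be the number of edges going down from a vertex $v$. For $v\ne p$ we have $\delta(v)\ge1$, and Euler's formula gives $\beta=\sum_{v\ne p}(\delta(v)-1)$. Call $v$ a *merge vertex* if $\delta(v)\ge2$.

For each edge going down from a merge vertex, choose a descending path that starts along this edge and runs for length $w$, or until it reaches $p$. Since $\delta(v)\le2(\delta(v)-1)$ at merge vertices, we have chosen at most $2\beta$ paths. It suffices to show that they cover $U_w$.

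Let $x$ be a point of a $w$-flat loop, interior to an edge, and follow the loop upward from $x$. The loop can turn downward only at a merge vertex. So we reach a first merge vertex $v$ after a monotone climb of length at most $w$. Every vertex passed before $v$ has only one edge going down. The reversed climb is therefore an initial part of one of the paths chosen at $v$. ∎

Lemma 3.3 involves the unknown number $\beta$. To obtain a bound in terms of the output, we stop the sweep as soon as $j$ independent flat loops have appeared.

**Lemma 3.4** *For $1\le j\le\dim Z_w$ there is a connected subgraph $G'\ni p$ such that $d_{G'}(p,\cdot)=\varphi$ on $G'$, $\dim Z_w(G',p)=j$, and $\beta(G')\le j+\beta-\dim Z_w$.*

*Proof.* List the edges $e_1,e_2,\dots$ in nondecreasing order of the value of $\varphi$ at their upper ends. Let $G_i=\{p\}\cup e_1\cup\dots\cup e_i$. Every point of $G_i$ has a descending path to $p$ in $G_i$. Hence $G_i$ is connected and its distance function from $p$ is $\varphi$. Put $z_i=\dim Z_w(G_i,p)$.

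Let $t$ be the value at the upper end of $e_i$. Every $w$-flat loop of $G_i$ through $e_i$ lies in $\varphi^{-1}[t-w,t]$. The sum of two such loops is a cycle of $G_{i-1}$ in the same band, so it belongs to $Z_w(G_{i-1},p)$. Therefore $z_i=z_{i-1}+1$ if such a loop exists, and $z_i=z_{i-1}$ otherwise.

In the first case the Betti number also increases by one. Hence $\beta(G_i)-z_i$ is nondecreasing, and is at most $\beta-\dim Z_w$. Take $G'=G_i$ with $z_i=j$. ∎

*Proof of Theorem 3.1 and Corollary 3.2.* By the definition of resolution, $\dim Z_w\ge\ell$ and $\beta-\dim Z_w\le m$. Take $G'$ from Lemma 3.4, so that $\beta(G')\le m+j$. The union of its $w$-flat loops has at least $j$ loops and girth at least $g$. By Lemma 3.3, its length is at most $2w(m+j)$. This proves the displayed inequality, and $j=1$ gives (i).

If $\ell>m$, take $j=m+1$. Then (1) gives $g\le16w\log(m+2)$. If $1\le\ell\le m$, take $j=\ell$. Then (1) gives
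$$g\le8w(1+m/\ell)\log(1+\ell)\le16w(m/\ell)\log(1+\ell).$$
These two estimates give both (ii) and $g\le16wF(m,\ell)$. ∎

### 3.2 Planar and low-dimensional graphs

For data such as road networks, the fraction of lost loops can be bounded independently of the size of the graph.

**Theorem 3.5** *Suppose that $(K,f)$ has resolution $w$ over $(G,p)$ and that $\ell\ge1$ loops are lost.*

*(a) If $G$ is planar, then $\ell+1\le4w\beta/g$.*

*(b) Suppose that each closed ball of radius $g/4$ in $G$ contains at most $\nu$ points pairwise more than $2w$ apart. Then $\ell\le(16w\beta/g)\log(2\nu)$.*

*Proof.* (a) A plane drawing of $U_w$ has at least $\ell+1\ge2$ faces. The boundary of each face contains a loop, and each edge borders at most two faces. So $(\ell+1)g\le2\cdot2w\beta$ by Lemma 3.3.

(b) We may assume $g\ge8w$, as otherwise the bound exceeds $\beta$. It suffices to show that $g\le8a\log(2\nu)$ for every $a>2w\beta/\ell$. This is clear if $a\ge g/8$, so let $a<g/8$.

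We use a familiar deletion argument (compare [13, Lemma 4.1]). Start with $U_w$. While the current graph has a path of length $a$ with no branch point in its interior, delete that interior and prune dangling trees. Each round removes length at least $a$, so there are fewer than $\ell$ rounds. Each round lowers the Betti number by at most one. We therefore end with a nonempty leafless graph in which every non-backtracking path has at least two non-backtracking extensions by length $a$.

Let $n=\lfloor g/(8a)\rfloor$. From a point of this graph there are at least $2^n$ non-backtracking paths of length $na$. Extend each by a further length $w$, so that its total length is at most $g/4$. The endpoints of any two are joined by a non-backtracking path of length in $(2w,g/2]$, which is a shortest path of $G$. Hence $2^n\le\nu$, and $g/(8a)<n+1\le\log(2\nu)$. ∎

For example, let $G\subset\mathbb R^d$ carry its arc-length metric. Suppose that points more than $2w$ apart in $G$ are at least $w$ apart in $\mathbb R^d$. Comparing volumes gives $\nu\le(1+g/(2w))^d$. For fixed $d$, the fraction of lost loops then tends to zero as $g/w\to\infty$, uniformly in $\beta$.

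### 3.3 Persistence and loop lengths

The post-processing step of [12] measures a loop-feature by its persistence, the smallest height of a loop closed when the feature appears in the upward sweep. The proof of Lemma 3.4 shows that $\dim Z_w$ is the number of loop-features of $\varphi$ with persistence at most $w$. This gives a version of our bound for graphs that also have short loops.

Let $\pi_1\ge\dots\ge\pi_\beta$ be these persistences. Let $\lambda_1\ge\dots\ge\lambda_\beta$ be the lengths in a shortest basis of $H_1(G)$. The height of a loop is at most half its length, so $2\pi_i\le\lambda_i$ (compare [11]). The converse is as follows.

**Proposition 3.6** *For every base point and all $i,j\ge1$ with $i+j-1\le\beta$, we have $\lambda_{i+j-1}\le2\beta\,s(j)\,\pi_i$.*

*Proof.* Take $w=\pi_i$, so that $\beta(U_w)\ge\beta-i+1$. As in [1], repeatedly choose a shortest loop of $U_w$ and delete one of its edges, as long as at least $j$ loops remain. This produces at least $\beta-i-j+2$ independent loops. By Lemma 3.3, each has length at most $2w\beta s(j)$. The $\beta-i-j+2$ shortest members of a shortest basis obey the same bound, by the greedy characterization of such a basis. ∎

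## 4 Examples

In this section we first give two constructions on clean samples, where $K$ has all the loops of $G$ and any loss is due to the Reeb graph step. We then combine them to match Theorem 3.1, and end with an application to graph comparison. The scale $r$ is fixed throughout.

**Example 1: Cones.** Here we attach spokes to a graph of large girth so that all of its loops become flat.

**Theorem 4.1** *Let $m,\ell\ge1$ and $3<\kappa<2(m-2\ell+3)\,s(\ell)$. There is a graph of girth greater than $\kappa r$ such that, on every sufficiently fine clean sample, the algorithm with the farthest-point rule keeps exactly $m$ loops and loses exactly $\ell$.*

*Proof.* Put $\Lambda=m-2\ell+3$. Choose a connected metric graph with $\ell$ loops, total length $\Lambda$, and girth greater than $\kappa/2$. After pruning leaves, rescaling, and suppressing vertices of degree two, we may assume that it has at most $3\ell-2$ edges.

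Round each edge length up to an integer. The total length is now at most $\Lambda+3\ell-3=m+\ell$. Lengthen an edge, if necessary, to make it exactly $m+\ell$. Subdividing into unit edges gives a graph $H$ with $m+\ell$ edges, $\ell$ loops, and girth $k>\kappa/2$.

Choose $0<\eta_0<r/4$ so small that $\rho=r-2\eta_0$ satisfies $2k\rho>\kappa r$. Give each edge of $H$ length $2\rho$. Join a new point $o$ to every vertex of $H$ by a spoke of length $k\rho$. The resulting *cone* has $m+\ell$ loops and girth $2k\rho$.

*Claim.* Suppose that the cone meets the rest of $G$ only at $o$, and that $b$ equals $o$ or lies outside the cone. Then $H_1(H)\subseteq\mathrm{Hor}(f)$ for every clean sample of mesh at most $\eta_0$.

Indeed, all vertices of $H$ are at level $d_G(b,o)+k\rho$. Along each edge of $H$, the function $\varphi$ rises by $\rho$ and falls back. Let $t=d_G(b,o)+k\rho+\rho/2$. A loop of $H$ crosses level $t$ at points $c_1,\dots,c_n$ spaced $\rho$ apart.

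Let $Q_i$ consist of the sample points on the arc from $c_{i-1}$ to $c_i$, extended along the loop by $\eta_0$ at both ends. The extended arc has length $r$, so $Q_i$ is a clique. The set $Q_i\cap Q_{i+1}$ contains a sample point within $\eta_0$ on each side of $c_i$. Since $\eta_0<\rho/2$, one of these is below level $t$ and the other is above it. Cutting the loop at one of them for each $i$, we can apply Lemma 2.3(a). This proves the claim.

Now form $G$ by attaching two paths at $o$, each longer than the largest distance from $o$ within the cone. From any point of $G$, the end of one of these paths is farther away than every point of the cone. So the farthest-point rule puts $b$ outside the cone, and the claim applies. Loops through $o$ have height at least $k\rho>r$, so $Z_r\subseteq H_1(H)$. By Lemma 2.2(c), $\mathrm{Hor}(f)=H_1(H)$. ∎

Consider the supremum of $g/r$ over runs on clean samples, with the farthest-point rule, that keep $m$ loops and lose $\ell$. By Theorems 3.1 and 4.1 it lies between
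$$2(m-2\ell+3)\,s(\ell)\qquad\text{and}\qquad2(m+\ell)\,s(\ell),$$
provided that the first number exceeds 3. It is therefore exactly $2(m+1)$ when $\ell=1$ and $m\ge1$. It is $(2+o(1))\,m\,s(\ell)$ when $m\to\infty$ and $1\le\ell=o(m)$.

**Example 2: Tubes.** A cone keeps a loop for almost every spoke. We now build a long tube whose connected cross-sections let the loss continue without any further loops being kept.

**Theorem 4.2** *There is an absolute constant $C$ with the following property. For every $\kappa>3$ there are graphs of girth greater than $\kappa r$, with maximum degree 6 and arbitrarily many loops, such that the Reeb graph has at most $2^{C\kappa}$ loops for every clean sample of mesh at most $r/6$ and every base point.*

*Proof.* **Step 1: Construction.** The matrices
$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group [20]. Its subgroup of words of even length has the Schreier basis $BA^{-1},A^2,AB$. Since $B^2=(BA^{-1})(AB)$, the elements $AB,A^2,B^2$ form another basis. So does
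$$S=\{AB,\ A^2\!\cdot\!AB,\ B^2\!\cdot\!AB\}.$$

By Bertrand's postulate, choose a prime $q$ with $81^{8\kappa}+1<q\le4\cdot81^{8\kappa}$. Let $\Gamma=\mathrm{SL}_2(\mathbb F_q)$ and $N=|\Gamma|<q^3$. For $L\ge1$, let $G$ have vertex set $\Gamma\times\{0,\dots,L\}$. For each $x\in\Gamma$, $\sigma\in S$ and $i<L$, join $(x,i)$ to $(x\sigma,i+1)$ by an edge of length $r/8$. We call $\Gamma\times\{i\}$ a *layer*, and the 3-regular bipartite graph between consecutive layers a *slab*.

Going up and then down in a slab leads from $x$ to $xA^2$ and to $xB^2$. The powers of $A^2$ and $B^2$ modulo $q$ include all elementary matrices, so they generate $\Gamma$. Hence every slab is connected. It follows that $G$ is connected, with $\beta=2NL-N+1$. This tends to infinity with $L$.

**Step 2: Girth.** We follow [16]. A loop with $n$ edges spells a nonempty reduced word of length $n$ in $S^{\pm1}$. Its value $W\in\mathrm{SL}_2(\mathbb Z)$ satisfies $W\ne I$ and $W\equiv I\pmod q$. So some entry of $W$ has absolute value at least $q-1$.

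On the other hand, $W$ is a product of at most $4n$ matrices $A^{\pm1},B^{\pm1}$, each with maximum absolute row sum 3. Thus $81^n\ge q-1$, which gives $n>8\kappa$ and $g>\kappa r$.

**Step 3: Distances far from the base point.** In a connected regular bipartite graph, a nonempty proper subset of one side has strictly more neighbors than elements. Hence paths that move steadily up, or steadily down, from any vertex reach every vertex of every layer at least $N$ layers away.

Extend the layer index linearly over edges to a function $\psi$. Let $b$ be any base point and put $y=\psi(b)$. Let $G^+$ and $G^-$ be the subgraphs, possibly empty, spanned by the layers $i\ge y+N$ and $i\le y-N$. Every point of $G^\pm$ is reached from $b$ by a $\psi$-monotone path. Therefore
$$\varphi=\tfrac r8\,|\psi-y|\qquad\text{on }G^+\cup G^-.$$
In particular, a loop contained in two consecutive slabs of $G^\pm$ is $(r/4)$-flat.

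**Step 4: Counting loops.** Write $G[i,j]$ for the subgraph spanned by layers $i$ to $j$. For $j>i$ we have $G[i,j+1]=G[i,j]\cup G[j-1,j+1]$, and the two parts intersect in a connected slab. By the Mayer–Vietoris sequence and induction, $H_1(G^\pm)$ is spanned by loops contained in at most two consecutive slabs. Lemma 2.3(b) now gives $H_1(G^+\cup G^-)\subseteq\mathrm{Hor}(f)$.

At most $2N+1$ slabs lie outside $G^+\cup G^-$, and each has $3N$ edges. Deleting an edge lowers the Betti number by at most one. Consequently
$$\beta(R)\le\beta-\beta(G^+\cup G^-)\le3N(2N+1)\le7q^6\le2^{C\kappa}$$
for an absolute constant $C$. ∎

By Corollary 3.2(ii), any such bound must be at least $2^{\kappa/16}-2$. The exponential dependence on $\kappa$ is therefore correct.

**Combining the two examples.** Cones and tubes together match Theorem 3.1, however the base point is chosen.

**Theorem 4.3** *There are constants $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $\ell\ge1$. There is a graph of girth greater than $\max\{3,cF(m,\ell)\}\,r$ for which the Reeb graph keeps at most $m$ loops and loses at least $\ell$, for every sufficiently fine clean sample and every base point.*

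*Proof.* Suppose first that $\ell\le m/10$. Put $m'=\lfloor(m-\ell)/2\rfloor$ and $\kappa=m\,s(\ell)/4$. Since $m'-2\ell+3\ge m/4$, we have $\kappa<2(m'-2\ell+3)s(\ell)$. By (1),
$$\kappa\ge\frac{c_0}4\cdot\frac m\ell\log(1+\ell)\ge\frac{c_0}{16}F(m,\ell).$$
The middle expression is at least $(c_0/4)\log(1+m)$, so $\kappa>3$ for large $m$.

Take two copies of the cone from Theorem 4.1 with parameters $m',\ell,\kappa$, and glue them at $o$. The result has $2(m'+\ell)\le m+\ell$ loops. Wherever $b$ lies, the claim in that proof applies to at least one copy. So at least $\ell$ loops are lost and at most $m$ are kept.

If $\ell>m/10$, then $F(m,\ell)\le11\log(m+2)$. Apply Theorem 4.2 with $\kappa=(\log m)/C$, which exceeds 3 for large $m$, and choose a tube with at least $m+\ell$ loops. ∎

The same graphs give sharpness, up to a constant factor, in the setting of Lemma 2.2(a). Take the thickening $K=G\times[0,\varepsilon]$ used in Reeb graph smoothing [6], with the $\ell^1$ product metric and with $h$ the projection. For a base point $(p,y_0)$ we have $f(x,y)=\varphi(x)+|y-y_0|$. There is room at least $\varepsilon/2$ on one side of $y_0$, so every $(\varepsilon/2)$-flat loop lifts to a level set. The loops shown to be lost above are all $r$-flat, so they are again lost when $\varepsilon=2r$.

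**Example 3: Comparing metric graphs.** The *persistence distortion distance* $d_{PD}$ is the Hausdorff distance between the sets of extended persistence diagrams of the distance functions from all base points [7, 11]. The *intrinsic Čech distance* $d_{IC}$ is the bottleneck distance between the one-dimensional intrinsic Čech diagrams. By [10], such a diagram consists of the points $(0,\lambda_i/4)$.

Conjecture 1 of [11] asserts that $d_{IC}\le c\,d_{PD}$ for some constant $c$. It is proved there when one graph is a bouquet, and when both are wedge sums of cycles and edges. However, the flat loop of a cone with two spokes has the same persistence as a much shorter loop. This leads to the following example, in the spirit of the non-injectivity example of [19].

**Proposition 4.4** *There are metric graphs $G_1,G_2$, each with six loops, such that $d_{PD}(G_1,G_2)=0$ and $d_{IC}(G_1,G_2)>0$.*

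*Proof.* Let $X$ be a circle of length 4 with two antipodal points joined to a new point $o$ by unit edges. Let $Y$ be a circle of length 4 through $o$, with a circle of length 2 attached at distance 1 from $o$.

For the distance from $o$, both graphs have loop-features with ranges $[0,2]$ and $[1,2]$. In both, the superlevel set at $t$ has two components for $1<t\le2$, each with maximum 2, and is connected for $t\le1$.

Let $V$ be any metric graph containing $o$, let $v\in V$, and form wedges at $o$. The distance functions from $v$ on $V\vee X$ and $V\vee Y$ have the same range and connected sublevel sets. Their superlevel sets have the same merge tree. They also have the same loop-features, since every loop lies in one summand. Hence their extended persistence diagrams agree.

Now let $G_1=X\vee X\vee Y$ and $G_2=X\vee Y\vee Y$. Every point of either graph lies in a copy of $V=X\vee Y$. Exchanging the remaining summand gives the other graph and leaves the diagram at that point unchanged. So the two sets of diagrams coincide, and $d_{PD}(G_1,G_2)=0$.

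The shortest bases of $X$ and $Y$ have lengths $4,4$ and $4,2$. Those of $G_1$ and $G_2$ therefore have lengths $4,4,4,4,4,2$ and $4,4,4,4,2,2$. The intrinsic Čech diagrams differ, so $d_{IC}(G_1,G_2)>0$. ∎
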